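# A Lyapunov Threshold for Gaussian Process Collocation on Hyperbolic Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian process (GP) method of Chen, Hosseini, Owhadi and Stuart solves a nonlinear differential equation by selecting the function of least norm that satisfies it at collocation points. We study whether this selection preserves the long-time statistics of a chaotic system. We consider time-periodic ODEs with a transitive hyperbolic attractor, a collocation step $h\to0$, a horizon $T\to\infty$, and Sobolev priors whose standard deviation grows like $e^{\gamma t}$. Let $\lambda$ be the top Lyapunov exponent of the physical measure. We prove three results on global minimizers. (1) If $\gamma=0$ and $\log(1/h)\ll T\ll h^{-2}$, the computed statistics converge to the set of solutions of an explicit ergodic optimization problem. (2) If $0<\gamma<\lambda$, there is one unstable direction and the equation is generic, then for every initial condition the statistics stay away from the physical measure once $T\ge C\log(1/h)$. (3) If $\gamma>\lambda$, then for all but a vanishing fraction of initial conditions the minimizer is unique and its statistics converge to the physical measure, on horizons up to a fixed power of $1/h$. The last restriction disappears when $\gamma$ exceeds the maximal expansion rate. Thus, for generic equations with one unstable direction and on polynomial horizons, the critical growth rate of the prior is exactly the Lyapunov exponent.

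## 1. Introduction

Since the work of Lorenz it has been understood that a simulation of a chaotic system loses the true trajectory after a time of order $\log(1/h)$. Longer simulations are run for their statistics, which are described by the physical measure of the system. A solver intended for such systems should therefore be judged by the invariant measure that it produces.

The GP framework of Chen, Hosseini, Owhadi and Stuart [7] treats time as one more coordinate and solves for the whole trajectory at once. Its convergence theorem concerns a fixed domain, and applies to every sufficiently regular kernel whose reproducing kernel Hilbert space (RKHS) contains the solution. How the kernel should be adapted to a nonlinear equation is left open there. Our goal is to answer this question for long-time statistics, in the setting where physical measures are best understood. We find that:

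- with a prior of constant amplitude, the solver uses the sensitivity of the dynamics to steer the solution toward the orbits of least norm;
- a statistical error, which refinement does not remove, generically persists for priors that grow more slowly than the Lyapunov exponent, at least when there is one unstable direction;
- priors that grow faster recover the physical measure on polynomially long horizons, and priors that outgrow every expansion rate recover it on all long horizons.

### 1.1. Summary of the Results

Consider the initial value problem
$$
u'(t)=F(t,u(t)),\qquad u(0)=x\in\mathbb R^d, \tag{1.1}
$$
where $F$ is $C^\infty$ and $1$-periodic in $t$, and solutions exist for all $t\ge0$. Write $\varphi_t(x)$ for the solution and $f=\varphi_1$ for the period map. Throughout, $U$ is a bounded open set with $f(\overline U)\subset U$, and $\Lambda=\bigcap_{k\ge0}f^k(\overline U)$.

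**Assumption 1.1.** The set $\Lambda$ is hyperbolic for $f$, with splitting $E^u\oplus E^s$ and $\dim E^u\ge1$, and $f|_\Lambda$ is topologically transitive. ◊

Forced systems with a Plykin or Smale–Williams attractor are examples with $\dim E^u=1$; see [15] for physical models. Under Assumption 1.1 there is a unique physical (SRB) measure $\mu$, and the orbit of Lebesgue-almost every $x\in U$ is equidistributed with respect to it [4]. The top Lyapunov exponent and the maximal expansion rate are
$$
\lambda=\lim_{k\to\infty}\frac1k\int\log\|Df^k\|\,d\mu,\qquad
\lambda_+=\lim_{k\to\infty}\frac1k\log\sup_{\overline U}\|Df^k\| .
$$

#### 1.1.1. The Collocation Problem

Fix an integer $s\ge2$, weights $c_0,\dots,c_s>0$ with $c_s=1$, and $\gamma\ge0$. For $T\in\mathbb N$ put
$$
\|u\|_{\gamma,T}^2=\int_0^Te^{-2\gamma t}\sum_{j=0}^sc_j|u^{(j)}(t)|^2\,dt .
$$
The reproducing kernel of this norm satisfies $K(t,t)\asymp e^{2\gamma t}$, so the associated GP has standard deviation of order $e^{\gamma t}$. For $1/h\in\mathbb N$ the method of [7] reads
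$$
\left\{
\begin{aligned}
&\underset{u\in H^s((0,T);\mathbb R^d)}{\text{minimize}}\quad\|u\|_{\gamma,T}\\
&\ \text{s.t.}\quad u(0)=x,\qquad u'(ih)=F(ih,u(ih))\quad\text{for } i=0,\dots,T/h .
\end{aligned}
\right. \tag{1.2}
$$
A minimizer exists, because the true solution is feasible and the constraints are weakly closed. "Minimizer" always means global minimizer. We record its statistics through the empirical measure
$$
\nu(u)=\frac1T\sum_{k=0}^{T-1}\delta_{u(k)} .
$$
The prior assigns to one period of an exact solution the cost
$$
L(x)=\|t\mapsto\varphi_t(x)\|_{\gamma,1}^2 ,
$$
which is a smooth function of $x$.

#### 1.1.2. Failure Below the Lyapunov Exponent

**Theorem 1.2.** *Let Assumption 1.1 hold and let $\gamma=0$. Consider any sequence of minimizers, with initial values in $\overline U$, along which $h\to0$, $T/\log(1/h)\to\infty$ and $Th^2\to0$. Then every weak limit of $\nu(u)$ solves*
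$$
\text{minimize}\ \int L\,d\nu\quad\text{over the $f$-invariant probability measures $\nu$ on }\Lambda. \tag{1.3}
$$
*If two periodic orbits in $\Lambda$ have different averages of $L$, then all these limits are carried by a compact set of $\mu$-measure zero.*

For $0<\gamma<\lambda$ the condition on periodic orbits is replaced by a nondegeneracy condition on $L$, given in Definition 4.1. It excludes a proper closed linear subspace of $C^2$.

**Theorem 1.3.** *Let Assumption 1.1 hold with $\dim E^u=1$, and let $0<\gamma<\lambda$. If $L$ is nondegenerate, there are $\delta,h_0,C>0$ such that every minimizer with $x\in\overline U$, $h\le h_0$ and $T\ge C\log(1/h)$ satisfies*
$$
W_1(\nu(u),\mu)\ge\delta ,
$$
*where $W_1$ is the Wasserstein distance. Among the vector fields with period map $f$, those for which $L$ is nondegenerate form an open and dense set in the $C^\infty$ topology on compact sets.*

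#### 1.1.3. Recovery Above the Lyapunov Exponent

**Theorem 1.4.** *Let Assumption 1.1 hold and let $\gamma>\lambda$. There is $\kappa>0$ with the following property. For each Lipschitz function $g$ and each $\alpha>0$ there are $C,c,h_0>0$ such that, if $h\le h_0$ and $T\le h^{-\kappa}$, then (1.2) has a unique minimizer and*
$$
\Big|\int g\,d\nu(u)-\int g\,d\mu\Big|\le\alpha
$$
*for all $x\in U$ outside a set of Lebesgue measure at most $C(e^{-cT}+h^\kappa)$. If $\gamma>\lambda_+$, the same holds for every $T$, with an exceptional set of measure at most $Ce^{-cT}$.*

The mechanism is that a rapidly growing prior makes the global problem nearly causal. This part needs no hyperbolicity.

**Theorem 1.5.** *Assume only that $f(\overline U)\subset U$ and $\gamma>\max(\lambda_+,0)$. There is $h_0>0$ such that (1.2) has a unique minimizer $u_T$ for all $h\le h_0$, all $x\in\overline U$ and all $T$. Moreover,*
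$$
|u_T(k)-u_{T'}(k)|\le h^{1/4}e^{-\gamma(T-k)}\qquad\text{for integers }0\le k\le T\le T' .
$$

### 1.2. Relevant Literature

Convergence of GP collocation on a fixed domain was proved in [7]. Rates under a stability hypothesis are in [2], further convergence results are in [1], and the Bayesian interpretation is developed in [8, 9]. For ODEs, problems of the form (1.2) define the maximum a posteriori estimator of probabilistic ODE solvers, whose rates on a fixed interval are in [20]. These results do not address horizons that grow as $h\to0$. We know of no earlier theorem on the invariant measures that such estimators produce.

For physics-informed neural networks, attraction to unstable fixed points was observed in [18], and weights that favor early times were introduced in [22]. Turinici [21] proposed choosing such weights from Lyapunov exponents in order to control the error at the final time. The idea of matching temporal weights to instability is thus not new. Here the weight acts on the prior, the constraints are exact, and the conclusion is a threshold for the invariant measure. Related distortions of statistics are studied in [6], for shadowing orbits, and in [5], for learned closures.

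Several ideas in the proofs come from dynamics. Steering a chaotic orbit to a target in logarithmic time is due to Shinbrot, Ott, Grebogi and Yorke [19]. Problem (1.3) belongs to ergodic optimization [10]. Lemma 4.2 is a one-sided, second-order relative of the dichotomy between smoothness and roughness for Weierstrass-type series [12]. A relation between discounting and chaos is also known for concave dynamic programs in economics [16].

### 1.3. Outline of Article

Section 2 rewrites (1.2) as an optimal control problem and lists the facts from hyperbolic dynamics that we use. Theorem 1.2 is proved in Section 3, Theorem 1.3 in Section 4, and Theorems 1.4 and 1.5 in Section 5. Section 6 discusses what remains open.

## 2. Collocation as Optimal Control

We set
$$
q=e^{-2\gamma},\qquad\varepsilon=h^{1/2},
$$
and fix a closed ball $B\supset\overline U$. We write $\mu(g)=\int g\,d\mu$. Constants never depend on $h$, the horizon, or the initial value. An *$\eta$-pseudo-orbit* is a sequence with $|x_{k+1}-f(x_k)|\le\eta$.

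### 2.1. The Residual as a Control

Call $r\in H^{s-1}((0,T);\mathbb R^d)$ a *control* if it vanishes at the collocation points. A function $u$ with $u(0)=x$ is feasible exactly when its residual $r=u'-F(t,u)$ is a control. Controls form a linear space, so this change of variables eliminates the nonlinear constraints.

We cut a control into *windows* $r_k=r(k+\cdot)|_{(0,1)}$, and measure a window by
$$
\|r\|_\circ^2=\int_0^1e^{-2\gamma t}|r^{(s-1)}|^2\,dt .
$$
Let $h\le1/s$. By Rolle's theorem, each component of $r^{(j)}$ with $j\le s-2$ has a zero in every subinterval of length $sh$. Hence
$$
\|r\|_{H^{s-2}}\le Ch\|r\|_\circ,\qquad\|r\|_{C^{s-2}}\le C\varepsilon\|r\|_\circ . \tag{2.1}
$$
In particular, for a fixed smooth function $\chi$,
$$
\|(\chi r)^{(s-1)}-\chi r^{(s-1)}\|_{L^2}\le Ch\|r\|_\circ . \tag{2.2}
$$

Given $x$ and a window $r$, let $y$ solve $y'=F(t,y)+r$ on $[0,1]$ with $y(0)=x$. Define
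$$
G(x,r)=y(1),\qquad H(x,r)=\|y\|_{\gamma,1}^2-\|r\|_\circ^2 .
$$

**Lemma 2.1.** *For each $R>0$ and all small $h$, the maps $G,H$ are defined on $B\times\{\|r\|_\circ\le R\}$, and on this set*
$$
\|G-f\|_{C^2}+\|H-L\|_{C^2}\le C_R\,\varepsilon .
$$
*Here derivatives in $r$ are measured with respect to $\|\cdot\|_\circ$.*

*Proof.* By smooth dependence for ODEs, $(x,r)\mapsto y$ is a smooth map from the product of $B$ and a small ball of $C^{s-2}$ into $C^{s-1}$, with bounded derivatives of each order. Call a map on this product *negligible* if it is smooth with bounded derivatives and vanishes for $r=0$. By (2.1), a negligible map is $O(\varepsilon)$ in the $C^2$ norm of the lemma. This applies to $G-f$.

Next, $y^{(s)}=Y(x,r)+r^{(s-1)}$, where $Y=(d/dt)^{s-1}F(t,y(t))$ is a smooth map into $C^0$. Expanding the square shows that $H-L$ is the sum of a negligible map and
$$
2\int_0^1e^{-2\gamma t}\,Y(x,0)\cdot r^{(s-1)}dt+2\int_0^1e^{-2\gamma t}\big(Y(x,r)-Y(x,0)\big)\cdot r^{(s-1)}dt .
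$$
The first integral is negligible after one integration by parts, since $Y(x,0)$ is smooth in $t$. The second pairs a negligible map with the bounded linear map $r\mapsto r^{(s-1)}$. ∎

Suppose that the windows of a control are bounded by $R$, that $x\in\overline U$, and that $h$ is small. Then $x_0=x$, $x_{k+1}=G(x_k,r_k)$ defines a $C\varepsilon$-pseudo-orbit in $\overline U$. The squared norm of the corresponding feasible function on $(0,n)$ is
$$
J_n(x,r)=\sum_{k=0}^{n-1}q^k\big(\|r_k\|_\circ^2+H(x_k,r_k)\big). \tag{2.3}
$$

### 2.2. Bounds That Are Uniform in the Horizon

**Lemma 2.2.** *Let $\gamma>0$. There are $R_0,C_0$ such that, for small $h$, the control $r$ of any minimizer with $x\in\overline U$ satisfies $\|r_k\|_\circ\le R_0$ for all $k$. Moreover,*
$$
J_n(x,r)\le J_n(x,\tilde r)+C_0q^n \tag{2.4}
$$
*for each $n\le T$ and each control $\tilde r$ on $(0,n)$ with windows bounded by $3R_0$. If $n=T$, the last term can be omitted.*

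*Proof.* Let $\tilde r$ be a control on $(0,n)$ with windows bounded by some $R$. Multiply its last window by a cutoff with values in $[0,1]$ that equals $1$ near $0$ and $0$ near $1$, and continue by zero. By (2.2) and Lemma 2.1, the cost of that window increases by at most $C_R\varepsilon q^{n-1}$. Each later window $k$ costs at most $q^k\max_BL$. Thus, for $h\le h_0(R)$, any minimizer obeys
$$
\|u\|_{\gamma,T}^2\le J_n(x,\tilde r)+C_0q^n,\qquad C_0=1+\frac{\max_BL}{1-q}. \tag{2.5}
$$
This also holds for $n=0$, and $C_0$ does not depend on $R$.

Choose $R_0$ so that $\|y\|_{\gamma,1}^2\le C_0$ implies $\|y'-F(t,y)\|_\circ\le R_0$, and take $R=3R_0$. If the first $n$ windows of $r$ are bounded by $R_0$, then (2.5) with $\tilde r=r$ gives $\|u(n+\cdot)\|^2_{\gamma,1}\le C_0$. So the next window is bounded by $R_0$ as well. This proves the first claim by induction, and (2.4) follows from (2.5). The case $n=T$ is the definition of a minimizer. ∎

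### 2.3. Facts About Hyperbolic Attractors

Under Assumption 1.1 the following standard results hold, with some $\vartheta<1$ and for all small $\delta>0$. We write $W^u_\delta,W^s_\delta$ for local unstable and stable manifolds.

**(H1)** *Attraction and transitivity* [4, 13]. On $\overline U$ we have $\operatorname{dist}(f^kx,\Lambda)\le C\vartheta^k$. Unstable manifolds of points of $\Lambda$ lie in $\Lambda$. There is $m_0$ such that, for all $z,p\in\Lambda$, the set $f^m(W^u_\delta(z))$ meets $W^s_\delta(p)$ for some $m\le m_0$.

**(H2)** *Shadowing* [4, 13]. There are $k_0,\eta_0$ such that each $\eta$-pseudo-orbit $(x_k)_{k=0}^n$ in $\overline U$ with $\eta\le\eta_0$ satisfies $|x_k-f^kz|\le\delta/2$ for $k_0\le k\le n$, for some $z\in\Lambda$. Whenever $z\in\Lambda$ and $|x_k-f^kz|\le\delta$ on this range, we have
$$
|x_k-f^kz|\le C(\vartheta^k+\vartheta^{n-k}+\eta),\qquad0\le k\le n. \tag{2.6}
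$$

**(H3)** *Gibbs property* [4]. The measure $\mu$ is ergodic and has support $\Lambda$. The Bowen balls $\mathcal B_n(z,\delta)=\{y\in\Lambda:|f^ky-f^kz|\le\delta,\ 0\le k\le n\}$ satisfy
$$
\mu(\mathcal B_n(z,\delta))\ge c_\delta/\mathcal J_n(z),\qquad\mathcal J_n(z):=|\det Df^n|_{E^u(z)}| .
$$

**(H4)** *Large deviations* [23]. For continuous $g$ and $\alpha>0$ there are $C,c>0$ such that
$$
\mu\Big\{\sum_{k<m}g\circ f^k\ge m(\mu(g)+\alpha)\Big\}\le Ce^{-cm}\qquad\text{for all }m.
$$

**(H5)** *Mañé's lemma* [3]. If $L_*$ is the minimal value in (1.3), there is a continuous $V$ with $L+V\circ f-V\ge L_*$ on $\Lambda$.

When $\dim E^u=1$ we use three more facts.

**(H6)** *Cones* [13]. There are $\eta>0$ and a cone field around $E^u$, defined near $\Lambda$, with the following property. Let $(x_k)$ be an $\eta$-pseudo-orbit near $\Lambda$, let $\|A_k-Df(x_k)\|\le\eta$, and let $v_{k+1}=A_kv_k$ start from a nonzero vector in the cone. Then $v_k$ stays in the cones and
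$$
\|A_{k-1}\cdots A_j\|\le C|v_k|/|v_j|\qquad(j\le k).
$$
A vector at $z\in\Lambda$ whose backward orbit under $Df$ stays in the cones belongs to $E^u(z)$.

**(H7)** *Linearization of unstable curves* [11, 14]. There are smooth diffeomorphisms $\Gamma_z:E^u(z)\to W^u(z)$, for $z\in\Lambda$, such that
$$
\Gamma_z(0)=z,\qquad D\Gamma_z(0)=\mathrm{id},\qquad f\circ\Gamma_z=\Gamma_{fz}\circ Df(z).
$$
They depend continuously on $z$, in $C^2$ on compact sets. For $z'\in W^u(z)$ the map $\Gamma_{z'}^{-1}\circ\Gamma_z$ is affine.

**(H8)** *Absolute continuity* [24]. A Borel set has full $\mu$-measure if and only if, for $\mu$-almost every $z$, it contains Lebesgue-almost every point of $W^u(z)$.

## 3. Priors of Constant Amplitude

*Proof of Theorem 1.2.* We first construct a feasible function of small norm. Let $p\in\Lambda$ be generic for an ergodic solution of (1.3). By (H1) there are $k_1\le C\log(1/h)$ and $z\in\Lambda$ with $|f^{k_1}x-z|\le h^s$. After $C\log(1/h)$ iterations, the unstable disc of radius $h^s$ at $z$ covers a disc of radius $\delta$. Hence the small disc contains a point $z'$ with $f^{k_2}z'\in W^s_\delta(p)$ for some $k_2\le C\log(1/h)$.

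Let $y_1$ solve (1.1), and let $y_2$ be the solution with $y_2(k_1)=z'$. Use $y_1$ before time $k_1$ and $y_2$ after time $k_1+h$. In between, use
$$
y_1+\chi\big((t-k_1)/h\big)(y_2-y_1),
$$
where $\chi$ is smooth, equals $0$ near $0$ and equals $1$ near $1$. The result solves the ODE near every collocation point. It is bounded in $C^s$ on the transition cell, because $y_2-y_1=O(h^s)$ in $C^s$ there. Since $L\ge0$ is Lipschitz on $B$, every minimizer satisfies
$$
\|u\|_{0,T}^2\le C\log(1/h)+\sum_{k<T}L(f^kp)=T\,(L_*+o(1)). \tag{3.1}
$$

Now put $x_k=u(k)$ and $E_k=\|u(k+\cdot)\|^2_{0,1}$. By (3.1), $\max_kE_k=o(h^{-2})$. Suppose that $x_k\in\overline U$. As long as $u(k+t)$ stays within distance $1$ of $\varphi_t(x_k)$, with $t\le1$, the residual satisfies $|r'|\le|u''|+C(1+|u'|)$. It vanishes at the left end of each cell, so
$$
\int_k^{k+t}|r|\le h\int_k^{k+t}|r'|\le Ch(1+E_k^{1/2})=o(1).
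$$
Gronwall's inequality and induction on $k$ show that all $x_k$ lie in $\overline U$ and that
$$
\max_k\sup_{t\in[0,1]}|u(k+t)-\varphi_t(x_k)|\to0 . \tag{3.2}
$$
In particular, every limit $\nu$ of $\nu(u)$ is invariant, and is therefore carried by $\Lambda$.

We also have $E_k\ge L(x_k)-o(1)$, uniformly in $k$. Otherwise, by (3.2), a sequence of functions $u(k+\cdot)$ would converge uniformly to some $\varphi_\cdot(x_\infty)$ while their squared norms stay below $L(x_\infty)-c$. This contradicts weak lower semicontinuity of the norm. Summing over $k$ and using (3.1) gives $\int L\,d\nu\le L_*$.

By (H5), every solution of (1.3) is carried by the largest invariant subset $Z_0$ of the compact set $\{L+V\circ f-V=L_*\}$. If two periodic averages differ, then $Z_0\ne\Lambda$. Since $\mu$ is ergodic with full support, $\mu(Z_0)=0$. ∎

**Remark 3.1.** Some upper bound on $T$ is needed in Theorem 1.2. For fixed $h$, any two solutions can be joined within one cell, at a cost independent of $T$. If $u\equiv0$ solves the ODE, the minimal norm therefore stays bounded as $T\to\infty$. Then $\nu(u)\to\delta_0$, even when $0\notin\overline U$. ◊

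## 4. Slowly Growing Priors

In this section $\dim E^u=1$ and $0<\gamma<\lambda$. A perturbation of size $e^{-\lambda n}$ near the initial time changes the solution by order one at time $n$. Its second-order cost is about $e^{-2\lambda n}$, up to a power of $h$, while time $n$ carries the larger weight $e^{-2\gamma n}$. This forces a convexity inequality on minimizers, and we show that typical orbits violate it.

### 4.1. Second Differences Along Unstable Curves

Let $\Lambda'$ be the set of $z\in\Lambda$ such that $k^{-1}\log\|Df^{-k}|_{E^u(z)}\|\to-\lambda$ as $k\to\infty$. It is invariant, has full measure, and is a union of unstable curves. For $z\in\Lambda'$, $\xi\in E^u(z)$ and $g\in C^2(B)$, define
$$
\Delta_g(z,\xi)=\sum_{k\in\mathbb Z}q^k\Big[g\big(f^k\Gamma_z(\xi)\big)+g\big(f^k\Gamma_z(-\xi)\big)-2g(f^kz)\Big]. \tag{4.1}
$$
By (H7), for $k<0$ and bounded $\xi$ the bracket is $O(\|g\|_{C^2}|Df^k\xi|^2)$. Since $0<\gamma<\lambda$, the series converges locally uniformly in $\xi$ and defines a continuous linear functional of $g$. Also,
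$$
\Delta_g(fz,Df\,\xi)=q^{-1}\Delta_g(z,\xi). \tag{4.2}
$$

**Definition 4.1.** The function $g$ is *degenerate* if $\Delta_g(z,\cdot)\equiv0$ for $\mu$-almost every $z$.

The degenerate functions form a closed linear subspace of $C^2(B)$ that contains the constants.

**Lemma 4.2.** *If the set $Z=\{z\in\Lambda':\Delta_g(z,\cdot)\ge0\}$ has positive measure, then $g$ is degenerate.*

*Proof.* By (4.2) and ergodicity, $\mu(Z)=1$. For $z\in\Lambda'$ consider the continuous function
$$
\Phi(\xi)=\sum_{k\ge0}q^kg(f^k\Gamma_z\xi)+\sum_{k<0}q^k\big[g(f^k\Gamma_z\xi)-g(f^kz)-Dg(f^kz)Df^k\xi\big].
$$
The transition maps in (H7) are affine. Hence $\Delta_g(\Gamma_z\xi,\cdot)$ is the symmetric second difference of $\Phi$ at $\xi$, up to a linear rescaling of the increment.

By (H8), for almost every $z$ these second differences are nonnegative at almost every $\xi$, and by continuity at every $\xi$. So $\Phi$ is convex, and is therefore twice differentiable almost everywhere. Using (H8) again, for $\mu$-almost every $z$ we get
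$$
\Delta_g(z,\xi)=O(|\xi|^2)\qquad\text{as }\xi\to0 .
$$

Fix $a>0$, and let $D_a(z)$ be the value of $\Delta_g(z,\xi)$ at $|\xi|=a$. By (4.2) and the ergodic theorem, almost everywhere,
$$
|D_a(f^kz)|\le C(z)\,e^{2\gamma k}e^{-2(\lambda+o(1))k}\to0 .
$$
Since $\mu$ is invariant, $D_a=0$ almost everywhere. Taking all rational $a$ and using continuity in $\xi$ finishes the proof. ∎

### 4.2. Nondegeneracy Is Generic

**Lemma 4.3.** *Among the vector fields with period map $f$, those with nondegenerate $L$ form an open and dense set.*

*Proof.* Openness holds because $L\in C^2(B)$ depends continuously on $F$.

We next find one smooth nondegenerate function. Fix $z\in\Lambda'$. The map $\Gamma_z$ is bi-Lipschitz on $\{|\xi|\le1\}$. By the Borel–Cantelli lemma we can choose $\xi$ so that $p=\Gamma_z(\xi)$ is not on the orbit of $z$, and $|p-f^{-k}z|\ge k^{-2}$ for all large $k$. Let $g_\sigma$ be a standard bump of radius $\sigma$ centered at $p$, with $g_\sigma(p)=1$.

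For $k$ beyond some $k_1$, the three points in the term of index $-k$ of (4.1) are at distance at least $k^{-2}/2$ from $p$. That term vanishes unless $k\ge(2\sigma)^{-1/2}$, so these terms sum to $O(\sigma^{-2}\exp(-c\sigma^{-1/2}))$. By dominated convergence, the sum of the other terms tends to a limit of at least $1$ as $\sigma\to0$. Thus $g\mapsto\Delta_g(z,\xi)$ is not the zero functional.

Since $z\in\Lambda'$ was arbitrary, a countable dense family of smooth functions in $C^2(B)$ must contain a nondegenerate member $g$. After adding a constant, we can write $g=|W|^2$ on $B$, with $W\in C_c^\infty(\mathbb R^d;\mathbb R^d)$.

Take $0\ne\beta\in C_c^\infty(0,1)$. For small $\eta$, the maps $\mathrm{id}+\eta\beta(t)\,W\circ\varphi_t^{-1}$, with $0\le t\le1$, are diffeomorphisms. They equal the identity outside a compact set and for $t$ near $0$ and $1$. Extended periodically, they transform $F$ into a vector field $F^\eta$ with the same period map, and $F^\eta\to F$ as $\eta\to0$. Its flow on $[0,1]$ is $\varphi_t+\eta\beta(t)W$, so its cost is
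$$
L^\eta=L+\eta L_1+\eta^2\|\beta\|_{\gamma,1}^2\,g
$$
for a smooth function $L_1$. If $L^\eta$ were degenerate for three values of $\eta$, then $g$ would be degenerate. This proves density. ∎

### 4.3. Proof of Theorem 1.3

By Lemma 4.3 it remains to prove the lower bound. If it fails, there is a sequence of minimizers with $h\to0$, $T/\log(1/h)\to\infty$ and $\nu(u)\to\mu$. We show that $L$ is then degenerate. All limits below are taken along this sequence or its subsequences. Fix $\gamma<\lambda_1<\lambda_2<\lambda$.

*Step 1: an unstable variation.* Let $r$ be the control of $u$, and put $x_k=u(k)$ and $A_k=D_xG(x_k,r_k)$. By Lemmas 2.1 and 2.2, (H6) applies from some fixed time $k_0\ge1$ onward.

Let $v$ be a unit vector on the axis of the cone at $x_{k_0}$. Take $\beta\in C_c^\infty(-1,0)$ with integral $1$, and set
$$
\rho(t)=h^{-1}\beta\big((t-k_0)/h\big)\,v .
$$
This control is supported in the last cell of window $k_0-1$, and we identify it with that window. Variation of constants gives
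$$
v_{k_0}:=D_rG(x_{k_0-1},r_{k_0-1})\rho=v+O(h).
$$
Thus $v_{k_0}$ lies in the cone, and
$$
\|\rho\|_\circ\le Ch^{-s}|v_{k_0}| . \tag{4.3}
$$
Define $v_{k+1}=A_kv_k$ for $k\ge k_0$.

*Step 2: times of sustained expansion.* Let $\psi^u$ be a continuous extension of $\log\|Df|_{E^u}\|$ to $B$. By compactness and the last assertion of (H6),
$$
\log(|v_{k+1}|/|v_k|)-\psi^u(x_k)\to0\qquad\text{as }h\to0\text{ and }k\to\infty .
$$
Since $\nu(u)\to\mu$, it follows that $T^{-1}\log(|v_T|/|v_{k_0}|)\to\lambda$.

We use the Pliss lemma [17]. It states that if numbers $a_k\le A$ have average at least $\lambda_3>\lambda_2$, then a fraction at least $(\lambda_3-\lambda_2)/(A-\lambda_2)$ of the indices $n$ satisfy $\sum_{j=k}^{n-1}a_j\ge\lambda_2(n-k)$ for all $k<n$. Hence there are $\theta>0$ and a set $P\subset[\theta T,(1-\theta)T]$ of at least $\theta T$ integers $n$ such that
$$
|v_k|\le e^{-\lambda_2(n-k)}|v_n|,\qquad k_0\le k\le n. \tag{4.4}
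$$

Let $\nu'$ be a limit of $T^{-1}\sum_{n\in P}\delta_{x_n}$. It has mass at least $\theta$, and $\nu'\le\mu$. So $\Lambda'\cap\operatorname{supp}\nu'$ has positive $\mu$-measure. By Lemma 4.2 it suffices to show that $\Delta_L(z,\cdot)\ge0$ for each $z$ in this set.

*Step 3: the perturbed orbits.* Fix such a point $z$ and a number $a>0$; constants may now depend on $a$. Choose $n\in P$ with $x_n\to z$. Multiply $\rho$ and all the $v_k$ by a scalar so that $|v_n|=a$. Since $n/\log(1/h)\to\infty$, (4.3) and (4.4) eventually give
$$
\|\rho\|_\circ\le e^{-\lambda_1n},\qquad\|\rho\|_\circ^2\le e^{-\lambda_1n}|v_{k_0}| . \tag{4.5}
$$

Let $x_k^\pm$ be the orbits of the controls $r\pm\rho$, and put $w_k^\pm=x_k^\pm-x_k\mp v_k$. By Lemma 2.1,
$$
|w^\pm_{k_0}|\le C\|\rho\|_\circ^2,\qquad w^\pm_{k+1}=A_kw_k^\pm+O(|v_k|^2+|w_k^\pm|^2).
$$
Provided that $|w_j^\pm|\le|v_j|$ for $k_0\le j<k$, (H6), (4.4) and (4.5) yield
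$$
|w_k^\pm|\le C|v_k|\Big(e^{-\lambda_1n}+\sum_{j=k_0}^{k-1}|v_j|\Big)\le C|v_k|\,e^{-\lambda_1(n-k)}. \tag{4.6}
$$
By induction, (4.6) holds until a bounded number of steps before $n$. During those last steps $|v_k|\asymp1$ and $w_k^\pm$ is bounded. So the final bound in (4.6) holds for all $k_0\le k\le n$, with a larger constant.

Pass to a subsequence along which $v_n\to\xi$ and $x_n^\pm\to z^\pm$. Then $\xi\in E^u(z)$, $|\xi|=a$ and $z^\pm\in\Lambda$. In the limit, (4.6) gives
$$
f^{-k}z^\pm=f^{-k}z\pm Df^{-k}\xi+o(|Df^{-k}\xi|)\qquad\text{as }k\to\infty .
$$
Hence $z^\pm\in W^u(z)$, and (H7) identifies these points as $z^\pm=\Gamma_z(\pm\xi)$.

*Step 4: optimality.* We have $J_T(x,r+\rho)+J_T(x,r-\rho)\ge2J_T(x,r)$. Dividing by $q^n$ and using (2.3), we obtain
$$
0\le Cq^{-n}\|\rho\|_\circ^2+\sum_{k=k_0}^{T-1}q^{k-n}\big[H(x_k^+,r_k)+H(x_k^-,r_k)-2H(x_k,r_k)\big].
$$
The first term tends to zero by (4.5). For $k\le n$, the summand is $O(e^{-2(\lambda_1-\gamma)(n-k)})$, by (4.4) and (4.6). For $k>n$ it is $O(q^{k-n})$. For fixed $k-n$ it converges to the corresponding term of $\Delta_L(z,\xi)$, by Lemma 2.1.

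Dominated convergence gives $\Delta_L(z,\xi)\ge0$. Since $a$ was arbitrary and $\Delta_L$ is even in $\xi$, the proof is complete. ∎

## 5. Rapidly Growing Priors

Fix $0<\lambda'<\lambda''<\gamma$, and put $M=h^{-1/20}$. Throughout this section $h$ is small. We call a minimizer *tame up to time $n$* if its values $x_k=u(k)$ satisfy
$$
\|Df(x_{j-1})\cdots Df(x_i)\|\le Me^{\lambda'(j-i)},\qquad0\le i\le j\le n .
$$
By the discrete Gronwall inequality there is then a constant $c_*>0$ such that
$$
\|A_{j-1}\cdots A_i\|\le Me^{\lambda''(j-i)}\quad\text{whenever}\quad\max_{i\le k<j}\|A_k-Df(x_k)\|\le c_*/M. \tag{5.1}
$$

### 5.1. Lipschitz Dependence of the Optimal Control

The main estimate says that a tame minimizer evolves as if by a small Lipschitz perturbation of $f$. No assumption is made on its behavior after time $n$.

**Proposition 5.1.** *Let $u,\hat u$ be minimizers with initial values $x,\hat x\in\overline U$ and horizons $T,\hat T\ge n$. Suppose that $u$ is tame up to time $n$. Put $e_k=\hat x_k-x_k$ and $\rho=\hat r-r$. Let $\tau_k=0$ if $T=\hat T=n$, and $\tau_k=e^{-\gamma(n-k)}$ otherwise. Then, for $0\le k<n$,*
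$$
\|\rho_k\|_\circ\le C(M^3|e_k|+\tau_k), \tag{5.2}
$$
$$
\big|e_{k+1}-\big(f(\hat x_k)-f(x_k)\big)\big|\le h^{1/3}(|e_k|+\tau_k). \tag{5.3}
$$

*Proof.* Fix $k<n$. Put $a=|e_0|$ if $k=0$, and $a=|e_{k-1}|+\varepsilon^{1/2}\|\rho_{k-1}\|_\circ$ otherwise. For $k\le m\le n$ let
$$
S_m^2=\sum_{j=k}^{m-1}q^{j-k}\|\rho_j\|_\circ^2 .
$$
When $k=0$, all terms with index $k-1$ below are to be omitted.

*Step 1: averaging the controls.* Let $\chi$ be a fixed smooth step with values in $[0,1]$, translated so that $\chi=0$ before time $k-1$ and $\chi=1$ after time $k$. Put $\pi=\chi\rho/2$. We use $r+\pi$ as a competitor from $x$, and $\hat r-\pi$ as a competitor from $\hat x$. Their windows are bounded by $3R_0$. Denote their orbits by $y_j$ and $\hat y_j$.

In window $j$, the sum of the two quadratic terms of (2.3) changes by
$$
-\langle\rho_j,(\chi\rho)_j\rangle_\circ+\tfrac12\|(\chi\rho)_j\|_\circ^2 .
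$$
For $j\ge k$ this equals $-\frac12\|\rho_j\|_\circ^2$. For $j=k-1$ it is at most $Ch\|\rho_{k-1}\|_\circ^2\le Ca^2$, by (2.2). Adding the two inequalities (2.4) at a horizon $m\in(k,n]$, and dividing by $q^k$, gives
$$
\tfrac12S_m^2\le Ca^2+\sum_{j=k-1}^{m-1}q^{j-k}|\square_j|+2C_0q^{m-k}, \tag{5.4}
$$
where
$$
\square_j=H(y_j,r_j+\pi_j)+H(\hat y_j,\hat r_j-\pi_j)-H(x_j,r_j)-H(\hat x_j,\hat r_j).
$$
The last term of (5.4) is absent if $m=T=\hat T$.

*Step 2: the nonconvex terms.* Let $b_j$ be the largest distance from $x_j$ to one of $\hat x_j,y_j,\hat y_j$. Let $w_j=y_j+\hat y_j-x_j-\hat x_j$. Expand $G$ and $H$ about $(x_j,r_j)$. The terms that are linear in the controls cancel, and Lemma 2.1 gives
$$
\begin{aligned}
w_{j+1}&=D_xG(x_j,r_j)w_j+O\big(b_j^2+\varepsilon\|\rho_j\|_\circ^2\big),\\
|\square_j|&\le C\big(|w_j|+b_j^2+\varepsilon\|\rho_j\|_\circ^2\big).
\end{aligned} \tag{5.5}
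$$
Since $w_{k-1}=0$ and $b_{k-1}=|e_{k-1}|$, we have $b_k\le Ca$ and $|w_k|+|\square_{k-1}|\le Ca^2$. For $k=0$ we have $b_0=a$ and $w_0=0$.

Suppose that, for a sufficiently small constant $c>0$,
$$
e^{\gamma(m-k)}(a+\varepsilon S_m)\le c/M^2 . \tag{5.6}
$$
Each of the three differences $\zeta_j$ from $x_j$ satisfies
$$
\zeta_{j+1}=\big(Df(x_j)+O(\varepsilon+b_j)\big)\zeta_j+O(\varepsilon\|\rho_j\|_\circ).
$$
Let $k\le l\le m$. If (5.1) applies to these matrices for $k\le j<l$, then $\lambda''<\gamma$ and Young's convolution inequality give
$$
\Big(\sum_{j=k}^lq^{j-k}b_j^2\Big)^{1/2}\le CM(a+\varepsilon S_m). \tag{5.7}
$$
By (5.6), this implies $b_l\le Cc/M$, so (5.1) applies for one more step. By induction, (5.7) holds with $l=m$.

Since $qe^{\lambda''}<1$, we deduce from (5.1), (5.5) and (5.7) that
$$
\sum_{j=k-1}^{m-1}q^{j-k}|\square_j|\le CM^3(a^2+\varepsilon S_m^2).
$$
As $M^3\varepsilon\to0$, the last term can be absorbed in (5.4). Thus (5.6) implies
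$$
S_m\le C_1\big(M^{3/2}a+e^{-\gamma(m-k)}\big), \tag{5.8}
$$
again without the last term if $m=T=\hat T$.

*Step 3: the choice of horizon.* We claim that
$$
\|\rho_k\|_\circ\le C(M^3a+\tau_k). \tag{5.9}
$$
If $e^\gamma a>M^{-3}$, this follows from $\|\rho_k\|_\circ\le2R_0$. Otherwise let $m_*$ be the largest $m\in(k,n]$ with $e^{\gamma(m-k)}a\le M^{-3}$.

We show by induction that $e^{\gamma(m-k)}S_m\le2C_1$ for $k\le m\le m_*$. This is trivial for $m=k$. If it holds for $m-1$, then
$$
e^{\gamma(m-k)}S_m\le e^\gamma(2C_1+2R_0).
$$
The left side of (5.6) is therefore at most $M^{-3}+C\varepsilon$, and (5.6) holds for small $h$. Now (5.8) completes the induction.

In particular, (5.8) holds at $m_*$, and $\|\rho_k\|_\circ\le S_{m_*}$. If $m_*<n$, maximality gives $e^{-\gamma(m_*-k)}\le e^\gamma M^3a$. If $m_*=n$, the last term of (5.8) is $\tau_k$. In both cases (5.9) follows.

*Step 4: removing the previous window.* We prove (5.2), with a constant $K$, by induction on $k$. For $k=0$ it is (5.9). Let $k\ge1$. Since $f$ is bi-Lipschitz on $B$, Lemma 2.1 gives
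$$
|e_{k-1}|\le C(|e_k|+\varepsilon\|\rho_{k-1}\|_\circ).
$$
Inserting this in the induction hypothesis, and absorbing a term, we get $\|\rho_{k-1}\|_\circ\le CK(M^3|e_k|+\tau_k)$. Then (5.9) yields
$$
\|\rho_k\|_\circ\le C_2\big(1+KM^3\varepsilon^{1/2}\big)(M^3|e_k|+\tau_k),
$$
with $C_2$ independent of $K$. Since $M^3\varepsilon^{1/2}=h^{1/10}$, the induction closes for $K=2C_2$ and small $h$.

Finally, the left side of (5.3) is at most $C\varepsilon(|e_k|+\|\rho_k\|_\circ)$, and $\varepsilon M^3=h^{7/20}=o(h^{1/3})$. ∎

**Corollary 5.2.** *If in addition $x=\hat x$, then $|e_k|\le h^{1/4}\tau_k$ for $0\le k\le n$. In particular, a minimizer that is tame up to its horizon is unique.*

*Proof.* Suppose that $|e_j|\le h^{1/4}$ for $j<k$. Then (5.3) can be written as $e_{j+1}=A_je_j+O(h^{1/3}\tau_j)$, with $\|A_j-Df(x_j)\|\le Ch^{1/4}$. By (5.1) and $e_0=0$,
$$
|e_k|\le CMh^{1/3}\sum_{j<k}e^{\lambda''(k-j)}\tau_j\le CMh^{1/3}\tau_k\le h^{1/4}\tau_k .
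$$
The bound follows by induction. If $T=\hat T=n$, then $e=0$, and (5.2) gives $\rho=0$. ∎

*Proof of Theorem 1.5.* Choose $\lambda'>\max(\lambda_+,0)$, and then an integer $p$ with $\sup_{\overline U}\|Df^p\|<e^{\lambda'p}$. For small $h$, the same bound holds for any product of $p$ consecutive derivatives along a $C\varepsilon$-pseudo-orbit in $\overline U$. So every minimizer is tame up to its horizon, and Corollary 5.2 applies. ∎

### 5.2. Comparison with the Physical Measure

We now impose Assumption 1.1. Let $X_n$ be the set of $x\in\overline U$ for which the problem with horizon $n$ has a minimizer that is tame up to time $n$. This minimizer is unique, and we denote its value at time $k$ by $x_k$.

For any two points of $X_n$, (5.3) holds with $\tau_k=0$. So the maps $x\mapsto x_k$ are Lipschitz, and they extend to the closure of $X_n$ with the same inequalities. We use this extension in the next proof, which makes all the sets there measurable.

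**Proposition 5.3.** *For each Lipschitz function $g$ and each $\alpha>0$ there are $C,c>0$ such that, for small $h$ and $0\le i<j\le n$,*
$$
\operatorname{Leb}\Big\{x\in\overline{X_n}:\sum_{k=i}^{j-1}g(x_k)\ge(j-i)(\mu(g)+\alpha)\Big\}\le C\exp\big(Ch^{1/3}n-c(j-i)\big).
$$

*Proof.* Fix a small $\delta$ and the corresponding $k_0$ from (H2). We may assume that $n>k_0$. For $z\in\Lambda$ put $z_k=f^kz$ and
$$
X(z)=\{x\in\overline{X_n}:|x_k-z_k|\le\delta\text{ for }k_0\le k\le n\}.
$$
We first show that
$$
\operatorname{Leb}X(z)\le Ce^{Ch^{1/3}n}/\mathcal J_n(z). \tag{5.10}
$$

For two points of $X(z)$, (5.3) and (2.6) give
$$
|e_{k+1}-Df(z_k)e_k|\le\eta_k|e_k|,\qquad k_0\le k<n .
$$
Here the numbers $\eta_k$ do not depend on the points, $\eta_k\le C\delta+h^{1/3}$, and $\sum_k\eta_k\le C+Ch^{1/3}n$.

Consider the points of $X(z)$ for which $x_{k_0}$ lies in a given affine plane parallel to $E^u(z_{k_0})$. For small $\delta$ and $h$, their differences $e_k$ stay in the unstable cone, so $|e_k|\le C|e_k^u|$. Hence
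$$
Df(z_k)^{-1}e_{k+1}^u=e_k^u+O(\eta_k|e_k^u|).
$$
On this slice, the unstable component of $x_k-z_k$ is therefore a function of that of $x_{k+1}-z_{k+1}$. This function is $Df(z_k)^{-1}$ followed by a $(1+C\eta_k)$-Lipschitz map. At time $n$ the unstable components lie in a bounded set. So the slice at time $k_0$ has $(\dim E^u)$-dimensional volume at most
$$
\frac{C}{\mathcal J_n(z)}\prod_k(1+C\eta_k)^{\dim E^u}.
$$
Integrate over the parallel planes. By (5.3), the map $x\mapsto x_{k_0}$ has a uniformly Lipschitz inverse, and (5.10) follows.

Now take a maximal subset of $\Lambda$ whose points are more than $\delta/2$ apart in the metric $\max_{0\le k\le n}|f^kz-f^kz'|$. By (H2), the corresponding sets $X(z)$ cover $\overline{X_n}$. The balls $\mathcal B_n(z,\delta/4)$ are disjoint.

Suppose that $X(z)$ meets the set in the proposition. By (2.6), every $y\in\mathcal B_n(z,\delta/4)$ then satisfies
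$$
\sum_{k=i}^{j-1}g(f^ky)\ge(j-i)(\mu(g)+\alpha-C\varepsilon)-C .
$$
By (H4) and the invariance of $\mu$, the set of such $y$ has measure at most $Ce^{-c(j-i)}$. Summing (5.10) over these $z$, and using (H3), finishes the proof. ∎

### 5.3. Proof of Theorem 1.4

Apply Proposition 5.3 to $\pm g$, with $i=0$ and $j=n=T$. For small $h$, it shows that the conclusion of the theorem holds on $X_T$ outside a set of measure $Ce^{-cT/2}$. If $\gamma>\lambda_+$, we choose $\lambda'$ as in the proof of Theorem 1.5. Then $X_T=\overline U$, and we are done.

In general we choose $\lambda<\lambda'<\gamma$, and we must bound the measure of $U\setminus X_T$. Pick an integer $p$ such that the Lipschitz function $\psi=p^{-1}\log\|Df^p\|$ has $\mu(\psi)<\lambda'$. Put $2\alpha_0=\lambda'-\mu(\psi)$. For a minimizer with horizon $n$, define
$$
Q=\max_{0\le i\le j\le n}\sum_{k=i}^{j-1}\big(\psi(x_k)-\mu(\psi)-\alpha_0\big).
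$$
Split a product of derivatives into blocks of length $p$, and average over the $p$ possible offsets. This gives
$$
\log\|Df(x_{j-1})\cdots Df(x_i)\|\le\sum_{k=i}^{j-1}\psi(x_k)+C\varepsilon(j-i)+C\le Q+C+\lambda'(j-i).
$$
So, for small $h$, the bound $Q\le\frac12\log M$ implies tameness.

Call a horizon $n$ *good* for $x$ if $x\in X_n$ and its minimizer has $Q\le\frac14\log M$. The horizon $1$ is good for every $x$. Suppose that $x\notin X_T$, and let $n\le T$ be the first horizon that is not good.

Compare any minimizer of horizon $n$ with the tame minimizer of horizon $n-1$. By Corollary 5.2, their values at the times $k\le n-1$ differ by at most $h^{1/4}e^{-\gamma(n-1-k)}$. Hence the former has $Q\le\frac14\log M+C$, and is tame.

It follows that $x\in X_n$ and $Q>\frac14\log M$. Thus there are $i<j\le n$, with $j-i\ge c\log M$, such that the average of $\psi(x_k)$ over $i\le k<j$ exceeds $\mu(\psi)+\alpha_0$. Applying Proposition 5.3 to $\psi$, and summing over $i,j,n$, we find that $U\setminus X_T$ is contained in a set of measure at most
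$$
CT^3e^{Ch^{1/3}T}h^{c'}
$$
for some $c'>0$. If $\kappa=\min(1/3,c'/4)$ and $T\le h^{-\kappa}$, this is at most $Ch^\kappa$. ∎

## 6. Concluding Remarks

On a fixed interval, the norms $\|\cdot\|_{\gamma,T}$ define the same function space for all $\gamma$, and the convergence theorem of [7] applies equally to each of them. Over long horizons they lead to different invariant measures. For a generic time-periodic system with a hyperbolic attractor and one unstable direction, and for $\log(1/h)\ll T\le h^{-\kappa}$, the computed statistics are wrong when $\gamma<\lambda$ and correct, for most initial values, when $\gamma>\lambda$. Adapting a kernel to a nonlinear evolution equation therefore involves the instability of the equation as well as the regularity of its solutions.

### 6.1. Remaining Parameter Ranges

We have not treated $\gamma=\lambda$. We do not know whether the restriction $T\le h^{-\kappa}$ is necessary when $\lambda<\gamma\le\lambda_+$. This range is empty when the expansion rate is constant. Theorem 1.3 is proved only for one unstable direction, whereas Theorems 1.2 and 1.4 allow any number.

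### 6.2. Other Equations and Estimators

Autonomous flows have a neutral direction and fall outside Assumption 1.1, although Theorem 1.5 applies to them. For space-time collocation of PDEs the residual is again a control in a linear space, but an extension would need a substitute for Lemma 2.1. Finally, our results concern global minimizers. They do not describe the local minimizers that a Gauss–Newton iteration may find, or samples from the conditioned GP.
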